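# Simplicial potentials from base and height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let μ be a probability measure on $\mathbb R^d$ with finite second moments, and let $1\le k\le d$. Pronzato, Wynn and Zhigljavsky expressed the mean squared volume of a simplex with one fixed vertex and $k$ vertices drawn independently from μ through the mean and covariance matrix of μ. We give a short proof that uses the base-times-height rule and the spectral theorem, and expands no determinant. Their results on the minimum of this potential and on Mahalanobis distances follow directly. For two measures with covariance matrices of rank at least $k$, we also write their simplicial distance as a sum of squares. When $k\ge2$, it vanishes only if the means and covariance matrices agree.

**Keywords** generalised variance; potential; random simplex; Mahalanobis distance; hyperbolic polynomial

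**MSC** 62H05, 60D05, 15A15

## 1. Introduction

Volumes of random simplices measure the scatter of a multivariate distribution and, if their dimension $k$ is small enough, remain informative when the covariance matrix is singular. In [10, 11], Pronzato, Wynn and Zhigljavsky developed this idea, extending work of Wilks [13] and van der Vaart [12] on the case $k=d$. The central object of [11] is the simplicial potential, the mean squared volume of a $k$-simplex with one vertex fixed at $x$. Its evaluation, in Theorem 4, equation (6) and Corollary 1 of that paper, shows that it defines a generalised Mahalanobis distance. Our purpose is to simplify the proof of this result.

The argument in [11] splits the squared volume into coordinate minors by the Binet-Cauchy formula, averages each minor by a result of [9], and reassembles the terms. The quadratic form of the potential is obtained separately from a directional derivative, and its positivity from a concavity theorem.

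The underlying formula for an expected Gram determinant also appears elsewhere. See [1, Lemma 3.1] for finite sets of vectors, [7] for recursions in terms of traces, and [2] for related identities involving the adjugate. The shortest proof for general measures that we know is that of Kressner, Ni and Uschmajew [5, Lemma 3], which also covers Hilbert spaces. It takes a Schmidt decomposition in $L^2$, expands the Gram determinant over permutations, integrates, and evaluates the resulting signed sums.

The proof below needs neither minors nor signed sums. A squared volume is a quadratic form in each edge, so a random edge may be replaced by any finite family of vectors with the same second-moment matrix. For an orthogonal family, only rectangular boxes remain. A second family gives the Mahalanobis form, with its eigenvalues displayed as sums of non-negative terms.

Two precedents should be credited. Pivovarov [8, Lemma 3] integrates successive heights for isotropic measures and $k=d$; see also [3]. Isotropy makes each mean squared height independent of the base, a property that we do not need. The principle that an expected determinant can depend on independent vectors only through their second moments is familiar from the mixed characteristic polynomials of [6].

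Section 2 proves the main theorem and deduces the other properties of the potential. Section 3 treats the Mahalanobis distance and the distance between two distributions, for covariance matrices of rank at least $k$. For the latter distance we use an idea of Gårding [4] in place of the majorisation and strict concavity arguments of [11]; the lemma required is proved in the Appendix. Section 4 gives a singular example. No result of [10] or [11] is assumed.

## 2. Simplicial potentials

### 2.1. Notation

- μ is a probability measure on $\mathbb R^d$ with finite second moments, mean $a$ and covariance matrix Σ, which may be singular. The integer $k$ satisfies $1\le k\le d$.
- $X_0,\dots,X_k$ are i.i.d. with law μ, and $\mathscr V_k$ denotes the volume of a $k$-simplex. The simplicial potential and variance are
$$P_{k,\mu}(x)=\mathsf E\{\mathscr V_k^2(x,X_1,\dots,X_k)\},\qquad \psi_k(\mu)=\mathsf E\{P_{k,\mu}(X_0)\}.$$
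- $e_j(A)$ is the elementary symmetric function of degree $j$ of the eigenvalues of a square matrix $A$, with $e_0=1$. Equivalently, it is the coefficient of $t^j$ in $\det(I+tA)$.
- $u_1,\dots,u_d$ are orthonormal eigenvectors of Σ, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. For $J\subseteq\{1,\dots,d\}$, we write $\lambda^J=\prod_{j\in J}\lambda_j$.
- $T=T_k(\Sigma)$ is the matrix
$$T=\sum_{i=1}^d\tau_i\,u_iu_i^\top,\qquad \tau_i=\sum_{|J|=k-1,\ i\notin J}\lambda^J. \tag{1}$$
- For $K\subseteq\{1,\dots,d\}$, $y_K$ and $A_K$ are the subvector and principal submatrix indexed by $K$. The classical adjugate (the transposed matrix of cofactors) is denoted by adj, and $\overline{\mathrm{adj}(A_K)}$ is its extension by zeros to a $d\times d$ matrix.
- $G(z_1,\dots,z_k)=(k!)^2\,\mathscr V_k^2(0,z_1,\dots,z_k)$ is the squared volume of the parallelotope with edges $z_1,\dots,z_k$. It is symmetric in its arguments and obeys the base-times-height rule
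$$G(z_1,\dots,z_k)=G(z_1,\dots,z_{k-1})\,\|\Pi z_k\|^2, \tag{2}$$
where Π is the orthogonal projection onto $\{z_1,\dots,z_{k-1}\}^\perp$, and $G=1$ for the empty list.

### 2.2. The main theorem

The first equality below is Theorem 4 of [11]. The second is equation (6) of that paper, as Corollary 2 will confirm.

**Theorem 1.** *Let μ have finite second moments and let $1\le k\le d$. For every $x\in\mathbb R^d$, with $y=x-a$,*
$$k!\,P_{k,\mu}(x)=e_k(\Sigma+yy^\top)=e_k(\Sigma)+y^\top Ty. \tag{3}$$

*Proof.* The edges $Z_i=X_i-x$ are independent, with second-moment matrix $M=\Sigma+yy^\top$. Take any decomposition $M=\sum_{j=1}^m v_jv_j^\top$. Every quadratic form $q(z)=z^\top Qz$ satisfies
$$\mathsf E\{q(Z_i)\}=\mathrm{Tr}(QM)=\sum_j q(v_j).$$
By (2) and symmetry, $G$ is a non-negative quadratic form in each of its arguments. Integrating the edges one at a time therefore gives
$$\mathsf E\{G(Z_1,\dots,Z_k)\}=\sum_{j_1,\dots,j_k}G(v_{j_1},\dots,v_{j_k}).$$
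A repeated edge gives volume zero, and each set of $k$ distinct indices occurs $k!$ times. Hence
$$k!\,P_{k,\mu}(x)=\sum_{j_1<\dots<j_k}G(v_{j_1},\dots,v_{j_k}). \tag{4}$$

First take the spectral decomposition of $M$, so that the $v_j$ are orthogonal and their squared lengths are the eigenvalues of $M$. Each parallelotope in (4) is a rectangular box, and the sum is $e_k(M)$.

Next take the vectors $\sqrt{\lambda_1}u_1,\dots,\sqrt{\lambda_d}u_d,\,y$. The terms without $y$ are boxes and sum to $e_k(\Sigma)$. Each remaining term has as its base a box indexed by a set $J$ of size $k-1$, and by (2) it equals $\lambda^J\sum_{i\notin J}(u_i^\top y)^2$. These terms sum to $y^\top Ty$. ■

### 2.3. Other expressions for the quadratic form

We first express $T$ through the $k$-dimensional margins of μ. This is Corollary 1 of [11]. The assumption made there, that the marginal covariance matrices are invertible, is unnecessary with the classical adjugate.

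**Corollary 1.** $T=\sum_{|K|=k}\overline{\mathrm{adj}(\Sigma_K)}$.

*Proof.* Expanding $\det(I_d+tA)$ by linearity in each column gives
$$e_k(A)=\sum_{|K|=k}\det A_K. \tag{5}$$
For a $k\times k$ covariance matrix $C$ we have $e_k(C)=\det C$. Also $T_k(C)=\mathrm{adj}(C)$, as one sees in an eigenbasis. Thus (3), applied to the margin indexed by $K$, reads
$$\det(\Sigma_K+y_Ky_K^\top)=\det\Sigma_K+y_K^\top\mathrm{adj}(\Sigma_K)\,y_K .$$
Sum over $K$, use (5) and compare with (3). The two symmetric matrices in the statement have the same quadratic form, so they are equal. ■

The next corollary identifies $(k+1)T/k!$ with the gradient matrix $\nabla_k(\mu)$ of [11], and recovers equation (7) of that paper.

**Corollary 2.** *For every real symmetric $H$,*
$$\frac{\mathrm d}{\mathrm ds}\,e_k(\Sigma+sH)\Big|_{s=0}=\mathrm{Tr}(TH). \tag{6}$$
*Moreover, $T=\sum_{j=0}^{k-1}(-1)^je_{k-1-j}(\Sigma)\,\Sigma^j$.*

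*Proof.* For $H=ww^\top$, equation (6) follows from (3) with $y=\sqrt s\,w$, $s\ge0$. Such matrices span the symmetric matrices, and both sides of (6) are linear in $H$.

By (1), $\tau_i$ is the coefficient of $t^{k-1}$ in $\det(I_d+t\Sigma)/(1+t\lambda_i)$. Expanding the geometric series gives $\tau_i=\sum_{j=0}^{k-1}(-\lambda_i)^je_{k-1-j}(\Sigma)$. ■

### 2.4. The minimum of the potential

We now obtain the variance formula of [10], and Theorem 5 of [11].

**Corollary 3.** *We have $\psi_k(\mu)=(k+1)\,e_k(\Sigma)/k!$. The potential is convex and attains its minimum at $a$, where it equals $\psi_k(\mu)/(k+1)$. The inequalities $P_{k,\mu}(x)>P_{k,\mu}(a)>0$ hold for all $x\ne a$ if and only if $\mathrm{rank}(\Sigma)\ge k$, and in that case $T$ is positive definite.*

*Proof.* Each product of $k$ eigenvalues with distinct indices occurs $k$ times in $\sum_i\lambda_i\tau_i$, so $\mathrm{Tr}(T\Sigma)=k\,e_k(\Sigma)$. Integrating (3) with respect to μ gives the formula for $\psi_k$. Since every $\tau_i\ge0$, the potential is convex and is minimal at $y=0$.

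If at least $k$ eigenvalues are positive, then $e_k(\Sigma)>0$ and each sum $\tau_i$ contains a positive term. Otherwise $P_{k,\mu}(a)=e_k(\Sigma)/k!=0$. ■

## 3. Simplicial distances

### 3.1. Mahalanobis distances and generalised inverses

Suppose that $\mathrm{rank}(\Sigma)\ge k$, and put $S=T/e_k(\Sigma)$. This matrix is positive definite. By (3), the simplicial Mahalanobis distance of [11] is
$$O_{k,\mu}(x)=\frac{P_{k,\mu}(x)}{P_{k,\mu}(a)}-1=y^\top Sy .$$
If every $\Sigma_K$ with $|K|=k$ is invertible, Corollary 1 gives
$$O_{k,\mu}(x)=\sum_{|K|=k}\frac{\det\Sigma_K}{e_k(\Sigma)}\;y_K^\top\Sigma_K^{-1}y_K .$$
By (5), this is a weighted average of the marginal Mahalanobis distances.

Theorem 6 of [11] can be read from the eigenvalues in (1).

**Theorem 2.** *If $\mathrm{rank}(\Sigma)=k$, then $Su_i=\lambda_i^{-1}u_i$ for $i\le k$, and $Su_i=\big(\sum_{j\le k}\lambda_j^{-1}\big)u_i$ for $i>k$. In particular, $\Sigma S\Sigma=\Sigma$.*

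*Proof.* Here $e_k(\Sigma)=\lambda_1\cdots\lambda_k$. The non-zero terms of $\tau_i$ are the numbers $e_k(\Sigma)/\lambda_j$ for which $j\le k$ and $i\notin\{1,\dots,k\}\setminus\{j\}$. For $i\le k$ this forces $j=i$, while for $i>k$ every $j\le k$ is allowed. ■

It follows that $S$ and Σ have the same eigenspaces, except when $k=1<d$. In that case $S=I_d/\lambda_1$, and the two eigenspaces of Σ merge.

### 3.2. The distance between two distributions

Let $\mu_1,\mu_2$ have means $a_1,a_2$ and covariance matrices $A,B$, both of rank at least $k$. Write $S_1,S_2$ for the corresponding matrices $S$, and put $b=a_2-a_1$. The distance introduced in [11] is
$$\Delta_k(\mu_1,\mu_2)=\tfrac12\big[\mathsf E_{\mu_2}\{O_{k,\mu_1}(X)\}+\mathsf E_{\mu_1}\{O_{k,\mu_2}(X)\}\big]-k .$$
Taking the expectations gives
$$2\Delta_k(\mu_1,\mu_2)=\mathrm{Tr}(S_1B)+\mathrm{Tr}(S_2A)-2k+b^\top(S_1+S_2)\,b. \tag{7}$$
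The following result contains Theorem 7 of [11]. Its proof follows the method of Gårding's inequality for hyperbolic polynomials [4].

**Theorem 3.** *Suppose that $A$ and $B$ have rank at least $k$. There are $\gamma_1,\dots,\gamma_k>0$ such that $e_k(B+tA)=e_k(A)\prod_j(t+\gamma_j)$, and*
$$2\Delta_k(\mu_1,\mu_2)=\sum_{j=1}^k\frac{(\gamma_j-1)^2}{\gamma_j}+b^\top(S_1+S_2)\,b\ \ge 0. \tag{8}$$
*If $k\ge2$, equality holds if and only if $a_1=a_2$ and $A=B$.*

*Proof.* Lemma 1 in the Appendix gives the factorisation with real $\gamma_j$. They are positive because $e_k(B+tA)>0$ for $t\ge0$. By homogeneity, we also have $e_k(A+tB)=e_k(A)\prod_j(1+t\gamma_j)$. Taking logarithmic derivatives of the two products at $t=0$ and using (6), we obtain
$$\mathrm{Tr}(S_2A)=\sum_j\gamma_j^{-1},\qquad \mathrm{Tr}(S_1B)=\sum_j\gamma_j .$$
Substitution in (7) proves (8). Since $S_1+S_2$ is positive definite, equality holds exactly when $b=0$ and all $\gamma_j=1$. The latter condition holds if $A=B$.

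Conversely, let $k\ge2$, suppose that all $\gamma_j=1$, and put $H=B-A$. Then $e_k(H+sA)=e_k(A)s^k$, so by homogeneity $e_k(A+tH)=e_k(A)$ for every real $t$. Consider
$$p_t(z)=e_k(A+tH+zI_d)=\sum_{j=0}^k\binom{d-j}{k-j}\,e_j(A+tH)\,z^{k-j}.$$
Its roots are real by Lemma 1. They vary continuously with $t$, since the leading coefficient is constant, and they never vanish, since $p_t(0)=e_k(A)>0$. They are negative at $t=0$, and hence for every $t$.

All coefficients of $p_t$ are therefore positive. From $e_1(A+tH)>0$ for all $t$ we get $\mathrm{Tr}(H)=0$. Then
$$0<2e_2(A+tH)=\mathrm{Tr}^2(A)-\mathrm{Tr}[(A+tH)^2]$$
for all $t$, which forces $\mathrm{Tr}(H^2)=0$. Thus $H=0$. ■

## 4. Example

Take $d=3$, $k=2$, and let $\mu_1$ be centred with covariance matrix $A=\mathrm{diag}(1,1,0)$. Then $T=\mathrm{diag}(1,1,2)$, and Theorem 1 gives
$$P_{2,\mu_1}(x)=\tfrac12\,(1+x_1^2+x_2^2+2x_3^2).$$
In Corollary 1, the term in $x_3^2$ comes entirely from the two singular margins, so these cannot be discarded.

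Let $\mu_2$ be centred with covariance matrix $B=\mathrm{diag}(0,1,1)$. Then $e_2(B+tA)=t^2+3t+1$, so $\gamma_1+\gamma_2=\gamma_1^{-1}+\gamma_2^{-1}=3$. Equation (8) gives $\Delta_2(\mu_1,\mu_2)=1$.

## Appendix

The following lemma is a special case of Gårding's theory [4] and is used only for Theorem 3. Its proof relies on the Gauss-Lucas theorem: the roots of the derivative of a non-constant complex polynomial lie in the convex hull of the roots of that polynomial.

**Lemma 1.** *Let $C$ and $A$ be real symmetric $d\times d$ matrices, with $A$ non-negative definite of rank at least $k$. The polynomial $t\mapsto e_k(C+tA)$ has degree $k$, leading coefficient $e_k(A)$, and only real roots.*

*Proof.* Since $e_k$ is a homogeneous polynomial of degree $k$ in the matrix entries, the coefficient of $t^k$ is $e_k(A)>0$.

Suppose first that $A$ is positive definite, and let $\mathrm{Im}\,t>0$. An eigenvalue of $C+tA$ with unit eigenvector $v\in\mathbb C^d$ equals $v^*Cv+t\,v^*Av$, so its imaginary part is positive. All roots of $\chi(z)=\det(zI_d+C+tA)$ therefore lie in the open lower half-plane. By the Gauss-Lucas theorem the same holds for $\chi^{(d-k)}$, whence
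$$(d-k)!\,e_k(C+tA)=\chi^{(d-k)}(0)\ne0 .$$
Complex conjugation excludes roots with $\mathrm{Im}\,t<0$.

For singular $A$, apply this to $A+\varepsilon I_d$ and let $\varepsilon\downarrow0$. The leading coefficient tends to $e_k(A)\ne0$, so the roots converge and their limits are real. ■

## References

[1] Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247.

[2] Dürre, A. and Paindaveine, D. (2026). On some geometric identities involving the sample covariance matrix and its adjugate. *Bernoulli*, 32(3):2046–2070.

[3] Fodor, F., Naszódi, M., and Zarnócz, T. (2018). On the volume bound in the Dvoretzky–Rogers lemma. arXiv:1804.03444.

[4] Gårding, L. (1959). An inequality for hyperbolic polynomials. *Journal of Mathematics and Mechanics*, 8:957–965.

[5] Kressner, D., Ni, T., and Uschmajew, A. (2023). On the approximation of vector-valued functions by volume sampling. arXiv:2304.03212.

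[6] Marcus, A., Spielman, D., and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350.

[7] Martin, J. and Canfield, E. (2014). The expected characteristic and permanental polynomials of the random Gram matrix. *Electronic Journal of Combinatorics*, 21. doi:10.37236/3709.

[8] Pivovarov, P. (2010). On determinants and the volume of random polytopes in isotropic convex bodies. *Geometriae Dedicata*, 149:45–58.

[9] Pronzato, L. (1998). On a property of the expected value of a determinant. *Statistics & Probability Letters*, 39:161–165.

[10] Pronzato, L., Wynn, H., and Zhigljavsky, A. (2017). Extended generalised variances, with applications. *Bernoulli*, 23(4A):2617–2642.

[11] Pronzato, L., Wynn, H., and Zhigljavsky, A. (2018). Simplicial variances, potentials and Mahalanobis distances. *Journal of Multivariate Analysis*, 168:276–289.

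[12] van der Vaart, H. (1965). A note on Wilks' internal scatter. *Annals of Mathematical Statistics*, 36(4):1308–1312.

[13] Wilks, S. (1960). Multidimensional statistical scatter. In *Contributions to Probability and Statistics: Essays in Honor of Harold Hotelling*, pages 486–503. Stanford University Press, Stanford.
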